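# LOWER BOUNDS FOR AN EXPONENTIAL BANDIT PROBLEM WITH ONE ARM KNOWN AND UNEQUAL BATCH SIZES

Claude

*Autonomous unpublished manuscript*

Two experiments produce exponential observations. The first has mean 1, and the parameter of the second has a gamma prior. Observations are taken in batches of prescribed sizes, each batch goes entirely to one experiment, and the expected total is to be maximized. For equal batches, Hamada (1995) showed that an optimal strategy is a stopping rule with one explicitly computable critical value per stage.

We show how far these conclusions extend to unequal batches. For every infinite sequence of sizes, we find the exact supremum, over horizons and gamma priors, of the ratio of the Bayes regret of the best stopping strategy to the optimal Bayes regret. It equals 1 only for constant sequences, and its sharp upper bound for nondecreasing sequences is 2. If only the first batch differs in size, the number of critical values stays bounded as the horizon grows exactly when its size is a multiple of the common size. Suitable schedules of $n$ batches require at least $2^{n-3}-2$ critical values. For gamma observations with rational shapes, and for Bernoulli observations with a beta prior, finding an optimal first action is NP-hard when the input is written in binary.

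Key words: Bandit problem. Batch sampling. Optimal stopping. Critical value. Subset sum. Lower bound.

## 1. Introduction

Let $e_0$ and $e_1$ be experiments whose outcomes are exponential with means $1$ and $\theta=1/u$. The unknown $u$ has the prior density $w^\alpha u^{\alpha-1}e^{-wu}/\Gamma(\alpha)$, where $w>0$ and $\alpha>1$. Positive integers $m_1,\dots,m_n$ are given in advance. At stage $j$ we pull an arm $a_i$ ($i=0$ or $1$), which yields $m_j$ observations from $e_i$. We wish to maximize the expected sum of all observations. Equivalently, we minimize the *risk*, or Bayes regret, which is the expected shortfall relative to a player who knows $\theta$.

Hamada [8] solved the case $m_1=\dots=m_n=m$. His solution has three parts. First, a *stopping strategy*, one that never pulls $a_1$ after $a_0$, is optimal. Second, $a_1$ is optimal exactly when $w$ is at least a critical value $r_{n,m}(\alpha)$. Third, this value is obtained from an explicit recursion. We establish limits on extending each part.

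- Theorem 1 gives the exact worst-case loss of stopping strategies for every infinite sequence of sizes. They are optimal for all horizons and gamma priors only when the sequence is constant.
- Theorem 2 shows that for the sizes $(q,m,\dots,m)$ one critical value suffices at every horizon if and only if $m$ divides $q$. Theorem 3 constructs schedules with exponentially many critical values.
- Theorem 4 shows that the gamma version with unequal rational shapes is NP-hard, as is the Bernoulli version with unequal integer batches.

For single observations, the stopping property goes back to Bradt, Johnson and Karlin [3]. Berry and Fristedt [1, 2] characterized the discount sequences that have it as the regular ones. Theorem 1 is a counterpart for batch sizes, and the answer is different. Every finite nondecreasing sequence is regular as a discount sequence, but a batch size fixes the information of a stage as well as its weight. Long horizons with single observations were studied by Lai [10] and by Burnetas and Katehakis [4].

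In Witmer [14], Cheng and Berry [5], Perchet et al. [11] and Gao et al. [7], the stage lengths are chosen by the statistician. Qiao and Wu [12] treat externally imposed sizes. They bound the order of the regret, and in their stochastic model a batch may be split between arms. Dughmi et al. [6] prove NP-hardness for a batched search among many boxes. To our knowledge, the structure and complexity of the Bayes strategy for one unknown arm and imposed, indivisible batches have not been determined before.

The light bulbs of [8] illustrate the mechanism. Suppose that a new brand looks poor, but a great many bulbs will be needed. A nearly fixed number of disappointing bulbs must then be seen before the brand can be abandoned. If the boxes on offer have different sizes, the buyer should choose boxes that add up to this number with the least excess, and this may require passing over a box. Thus the bandit problem contains a subset sum problem. For example, when the first box is one bulb short of the usual $m$, the worst-case ratio for stopping strategies is already $2-1/m$.

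Section 2 formulates the problem and gives bounds on the risk. Section 3 calculates the loss of stopping strategies, and Section 4 counts critical values. Section 5 treats the gamma and Bernoulli problems.

## 2. Formulation by dynamic programming

Call $\mathbf m=(m_1,\dots,m_n)$ a *schedule*, and put $S_j=m_1+\dots+m_j$, $S_0=0$ and $N=S_n$. Let $Z_1,Z_2,\dots$ be the outcomes of $e_1$ in the order in which they are taken, and let $X_t=Z_1+\dots+Z_t$. The symbols $P_\theta,E_\theta$ refer to a fixed $\theta$, while $P,E$ include the average over the prior. The prior mean is $\mu=E\theta=w/(\alpha-1)$.

With $\mathbf m'=(m_2,\dots,m_n)$, the maximum expected reward is $F_{\mathbf m}=\max\{F^0,F^1\}$, where

$$(2.1)\quad F^0=m_1+F_{\mathbf m'}(w,\alpha),\qquad F^1=m_1\mu+EF_{\mathbf m'}(w+X_{m_1},\alpha+m_1),$$

and the empty schedule has value 0. Hence it suffices to consider nonrandomized strategies that ignore the outcomes of $e_0$.

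Let $\tau$ be the total number of observations that such a strategy takes from $e_1$. Whether $\tau\le t$ can be decided by running the strategy on $Z_1,\dots,Z_t$ until it either finishes or asks for a further observation. So $\tau$ is a stopping time for $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, and by Wald's identity the expected reward is $N+E[\tau(\theta-1)]$. The *regret* at $\theta$ is

$$\rho(\theta)=(1-\theta)^+E_\theta\tau+(\theta-1)^+E_\theta(N-\tau).$$

Write $\psi(w,\alpha)=E(\theta-1)^+$. The risk $E\rho(\theta)$ equals

$$(2.2)\quad \begin{aligned}\mathcal R(\tau)&=E[\tau(1-\theta)^++(N-\tau)(\theta-1)^+]\\&=E[\tau(1-\theta)^++(N-\tau)\psi(w+X_\tau,\alpha+\tau)].\end{aligned}$$

Let $R^i=NE\max\{\theta,1\}-F^i$ be the least risk when the first action is $a_i$. Let $R=\min\{R^0,R^1\}$, which is positive, and let $R^*$ be the least risk of a stopping strategy.

The *number of critical values* $\nu(\mathbf m,\alpha)$ is the number of sign changes of $F^1-F^0=R^0-R^1$ as a function of $w$. Every optimal rule changes its first action at least this often as $w$ increases. Since observations may be ignored, $F^1-F^0\ge m_1(\mu-1)$. Also $F^0\ge N$ and $F^1\le N+N\mu-m_1$. Therefore

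$$(2.3)\quad F^1<F^0\ \text{ if }\mu<m_1/N,\qquad F^1>F^0\ \text{ if }\mu>1.$$

Since $w/\theta$ is a standard gamma variable with shape $\alpha$, the function $\psi$ is increasing in $w$ and decreasing in $\alpha$. Moreover,

$$(2.4)\quad \psi(w,\alpha)=\frac{w^\alpha}{\Gamma(\alpha)}\int_0^1(1-u)u^{\alpha-2}e^{-wu}\,du,$$

so that

$$(2.5)\quad \frac{w^\alpha e^{-w}}{(\alpha-1)\Gamma(\alpha+1)}\le\psi(w,\alpha)\le\frac{w^\alpha}{(\alpha-1)\Gamma(\alpha+1)}.$$

We shall use the elementary bound $P_1(X_t\le y)\le y^t$. With $I(x)=x-1-\log x$, we also have the Chernoff bounds

$$(2.6)\quad P_1(X_t\le xt)\le e^{-tI(x)}\ \ (0<x\le1),\qquad P_1(X_t\ge xt)\le e^{-tI(x)}\ \ (x\ge1).$$

**LEMMA 1.** *Let $\sigma>0$, and let $U\subset\{0,\dots,N\}$ contain every possible value of $\tau$ below $\sigma$. Let $\Omega$ be the event that $(N-t)\psi(w+X_t,\alpha+t)\ge\sigma$ for all $t\in U$. Then*

$$\mathcal R(\tau)\ge\sigma\{1-\mu-P(\Omega^c)\}.$$

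PROOF. On $\Omega$, the last integrand in (2.2) is at least $\sigma(1-\theta)^+$. Its first term gives this when $\tau\ge\sigma$, and its second term does when $\tau<\sigma$. Now use $1-\theta\le(1-\theta)^+\le1$. $\square$

In the next two lemmas, $J$ is a nonempty subset of $\{1,\dots,k\}$ and $\sigma=\sum_{i\in J}m_i$. A strategy *follows* $J$ if, among the first $k$ stages, it pulls $a_1$ exactly at those in $J$.

**LEMMA 2.** *Suppose that some strategy for $(m_{k+1},\dots,m_n)$ has regret $\rho'$. For every $y>0$, there is a strategy following $J$ with*

$$\rho(\theta)\le\sigma(1-\theta)^++(\theta-1)^+\{S_k+NP_1(X_\sigma\le y)\}+P_\theta(X_\sigma>y)\rho'(\theta).$$

PROOF. Follow $J$. If $X_\sigma\le y$, pull $a_0$ to the end. Otherwise start the given strategy, ignoring the earlier observations. The bound follows from independence given $\theta$, and from $P_\theta(X_\sigma\le y)\le P_1(X_\sigma\le y)$ for $\theta\ge1$. $\square$

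**LEMMA 3.** *Suppose that $k<l<j<n$, $S_j\ge2S_l$ and $N=S_j^2$. Put $b=S_l-S_k$. For all $y,z>0$, some strategy following $J$ has risk at most*

$$(2.7)\quad\begin{aligned}&\sigma E(1-\theta)^++bP(X_\sigma>y)\\&\quad+\psi(w,\alpha)\{S_k+NP_1(X_\sigma\le y)+NP_1(X_b\le z)\}\\&\quad+2N^{3/4}E[(1+\theta)P_\theta(X_b>z)].\end{aligned}$$

PROOF. After stage $k$, proceed in three steps.

1. Pull $a_1$ through stage $l$. If these $b$ observations have sum at most $z$, pull $a_0$ to the end.
2. Otherwise pull $a_1$ through stage $j$. This gives $B=S_j-S_l\in[N^{1/2}/2,N^{1/2}]$ new observations, with average $\bar Z$.
3. Use $a_1$ to the end if $\bar Z>1$, and $a_0$ otherwise.

A wrong choice in step 3 implies $|\theta-1|\le|\bar Z-\theta|$. Hence steps 2 and 3 have regret at most $B+N\theta B^{-1/2}\le2N^{3/4}(1+\theta)$. Thus

$$\rho'(\theta)\le b+N(\theta-1)^+P_1(X_b\le z)+2N^{3/4}(1+\theta)P_\theta(X_b>z).$$

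Apply Lemma 2 and average over $\theta$. $\square$

## 3. Calculation of the loss of stopping strategies

For a positive integer $s$, put

$$(3.1)\quad w_s=N^{-1/(\alpha+s-1/2)},\qquad L=\log N.$$

Under the prior $(w_s,\alpha)$, abandoning $e_1$ after fewer than $s$ observations is very costly, whereas $s$ observations almost always suffice. The next lemma makes this precise.

**LEMMA 4.** *Fix $\alpha>1$ and $m^*\ge1$. There are numbers $\varepsilon_N\to0$ such that the following holds at $w=w_s$ for all large $N$, all schedules with total $N$, and all integers $1\le s\le\frac14(L/\log L)^{1/2}$.*

*(i) If $s\le\sigma\le L$, every strategy for which $\tau$ never lies in $[s,\sigma)$ has risk at least $\sigma-\varepsilon_N$.*

*(ii) Suppose that all sizes are at most $m^*$. If $J\subset\{1,\dots,k\}$, $\sum_{i\in J}m_i=s$ and $S_k\le L$, then some strategy following $J$ has risk at most $s+\varepsilon_N$.*

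PROOF. Constants $C$ depend only on $\alpha$ and $m^*$. Put $\ell=(L\log L)^{1/2}$. For large $N$, uniformly in $s$,

$$(3.2)\quad w\le e^{-3\ell},\qquad L^s\le e^{\ell/4},\qquad Nw^{\alpha+s}=w^{1/2}.$$

(i) For $t\le s-1$, the monotonicity of $\psi$ and (2.5) give

$$(N-t)\psi(w+X_t,\alpha+t)\ge\frac N2\psi(w,\alpha+s-1)\ge\frac{w^{-1/2}}{2e\,\Gamma(\alpha+s+1)}.$$

Since $\Gamma(\alpha+s+1)\le\Gamma(\alpha+1)L^s$, the right side exceeds $L$ by (3.2). Lemma 1 applies with $U=\{0,\dots,s-1\}$ and $P(\Omega)=1$. The risk is therefore at least $\sigma-L\mu$, and $L\mu\to0$ uniformly.

(ii) After stage $k$, use the following standard confidence rule. Count observations afresh, and pull $a_1$ until the end of the first stage at which $X_t\le t-2(tL)^{1/2}$. From then on pull $a_0$.

Let $\theta\ge1$. By (2.6) and $I(1-d)\ge d^2/2$, each inspection stops the rule with probability at most $N^{-2}$. There are at most $N$ inspections, so $\rho'(\theta)\le\theta-1$.

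Let $\theta=1-\delta<1$. Continuing at a time $t\ge16L/\delta^2$ implies $X_t-t\theta>t\delta/2$. By Chebyshev's inequality, this has probability at most $4/(t\delta^2)$. The expected number of observations from $e_1$ is thus at most

$$\frac{16L}{\delta^2}+m^*+m^*\sum_{t=1}^N\frac4{t\delta^2}\le\frac{25m^*L}{\delta^2}.$$

Hence $\rho'(\theta)\le\min\{N\delta,25m^*L/\delta\}$. In particular, $\rho'\le CL$ on $(0,1/2]$, and $\int_{1/2}^1\rho'(\theta)\,d\theta\le CL^2$.

The prior density of $\theta$ is at most $Cw^\alpha$ on $[1/2,1]$, and $\psi(w,\alpha)\le Cw^\alpha$. Take $y=wL^3$. Markov's inequality gives $P(X_s>y)\le s\mu/y\le CL^{-2}$. Consequently,

$$E[P_\theta(X_s>y)\rho'(\theta)]\le C(L^{-1}+w^\alpha L^2).$$

By Lemma 2, the risk is at most

$$s+C(w^{1/2}L^{3s}+L^{-1}+w^\alpha L^2).$$

By (3.2), this is $s+o(1)$ uniformly. $\square$

Now fix an infinite sequence $m_1,m_2,\dots$ of positive integers. Each horizon $N$ determines a schedule, in which the last batch is shortened if necessary to make the total $N$. Let $A$ be the set of sums $\sum_{i\in J}m_i$ over finite nonempty sets $J$. Define

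$$\bar s=\min\{S_j:j\ge0,\ S_j\ge s\},\qquad \kappa=\sup_{s\in A}\frac{\bar s}{s}\in[1,\infty].$$

**THEOREM 1.** *For every infinite sequence of positive integers,*

$$\sup_{N\ge1,\ w>0,\ \alpha>1}\frac{R^*}{R}=\kappa.$$

*If the sequence is bounded, the supremum is unchanged when $\alpha>1$ is fixed arbitrarily and $N$ is restricted to $S_1,S_2,\dots$.*

PROOF. *Upper bound.* Assume $\kappa<\infty$. Take an optimal strategy for a horizon $N$ with $n$ stages. Let $\tau'$ be its number of observations from $e_1$ in the first $n-1$ stages. This is a stopping time with $\tau'\in A\cup\{0\}$ and $\tau'\le S_{n-1}$. We may assume that $a_1$ is pulled at stage $n$ exactly on $H=\{E(\theta\mid\mathcal F_{\tau'})>1\}$.

Put $\tilde\tau=\hat\tau=N$ on $H$. Off $H$, put $\tilde\tau=\tau'$ and $\hat\tau=\overline{\tau'}$. Both variables are $\mathcal F_{\tau'}$-measurable and at least $\tau'$, so both are stopping times. With $\mathcal R$ defined by (2.2),

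$$\mathcal R(\tilde\tau)-\mathcal R(\tau)=E[(S_{n-1}-\tau')(1-\theta);H]\le0.$$

Since $\tilde\tau\le\hat\tau\le\min\{\kappa\tilde\tau,N\}$, the first line of (2.2) gives $\mathcal R(\hat\tau)\le\kappa\mathcal R(\tilde\tau)$. The values of $\hat\tau$ lie in $\{0,S_1,\dots,S_{n-1},N\}$, so a stopping strategy realizes it. Hence $R^*\le\kappa R$.

*Lower bound.* Fix $s=\sum_{i\in J}m_i\in A$, put $k=\max J$, and take $w=w_s$. For $N>\bar s$, a stopping strategy never has $\tau\in[s,\bar s)$. Lemma 4(i) therefore gives $R^*\ge\bar s-o(1)$ for any fixed $\alpha$. It remains to show that $R\le s+o(1)$ along some sequence of horizons.

If the sizes are bounded, Lemma 4(ii) gives this for every $\alpha>1$ and along $N=S_n$.

In general, take $\alpha=6s+5$, fix $l$ with $b=S_l-S_k\ge8s$, and let $N=S_j^2$ with $j\to\infty$. Apply Lemma 3 with $y=w^{1-1/(4s)}$ and $z=w^{1/8}$. The first term of (2.7) is at most $s$, and the second is at most $bs\mu/y\to0$. Since $N\psi(w,\alpha)\le w^{1/2-s}$, the third is at most $S_kw^\alpha+w^{1/4}+w^{1/2}\to0$.

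For the last term, there is a constant $C$ independent of $N$ such that

$$(1+\theta)P_\theta(X_b>z)\le C(\theta/z)^{\alpha-1}.$$

This follows from Markov's inequality if $\theta\le1$, and from $z\le1$ if $\theta>1$. As $E\theta^{\alpha-1}=w^{\alpha-1}/\Gamma(\alpha)$, the last term is

$$O\left(w^{\frac78(\alpha-1)-\frac34(\alpha+s-\frac12)}\right)=O(w^{1/8}).$$

Thus the supremum is at least $\bar s/s$ for every $s\in A$. $\square$

**COROLLARY.** *(i) A stopping strategy is optimal for every horizon and every gamma prior if and only if the sequence is constant.*

*(ii) For a nondecreasing sequence, $\kappa\le2$. For $(m-1,m,m,\dots)$ with $m\ge2$, $\kappa=2-1/m$.*

*(iii) For $(q,1,1,\dots)$, $\kappa=q$.*

PROOF. (i) A constant sequence has $\kappa=1$. Otherwise let $j$ be the first index with $m_j\ne m_1$. If $m_j<m_1$, then $s=m_j$ is not a partial sum. If $m_j>m_1$, then $s=S_j-m_1$ lies strictly between $S_{j-1}$ and $S_j$. In either case $\kappa>1$.

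(ii) Let $\bar s=S_j$. Since $s>S_{j-1}$, any set with sum $s$ contains an index $i\ge j$. Hence $m_j\le m_i\le s$, and $\bar s=S_{j-1}+m_j<2s$. In the example, the elements of $A$ that are not partial sums are $s=jm$, and these have $\bar s=jm+m-1$.

(iii) Here $\bar s=\max\{s,q\}$ for every $s\ge1$. $\square$

## 4. Number of critical values

Write $F_{n,m}$ for the value with $n$ batches of size $m$. We use the following consequences of Theorems 2 and 3 of Hamada [8], valid for every $\beta>1$.

- In the state $(w,\beta)$, the arm $a_1$ is optimal exactly when $w\ge r_{n,m}(\beta)$.
- The points $b_j=r_{n-j,m}(\beta+jm)$, $0\le j<n$, increase with $j$.
- The function $F_{n,m}(\cdot,\beta)$ is affine below $b_0$ and above $b_{n-1}$. On $[b_j,b_{j+1})$ it is an affine function plus $w^\beta$ times a polynomial of degree less than $(j+1)m$.

**THEOREM 2.** *Fix $\alpha>1$ and positive integers $q$ and $m$. Let $\nu_n$ be the number of critical values when one batch of size $q$ is followed by $n$ batches of size $m$.*

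*(i) If $m$ divides $q$, then $\nu_n=1$ for every $n$.*

*(ii) Otherwise there are constants $c,C>0$ such that, for all large $n$,*

$$c\lambda_n^{1/2}\le\nu_n\le C\lambda_n^2,\qquad\text{where }\lambda_n=\frac{\log n}{\log\log n}.$$

PROOF. (i) We use a lattice argument in the manner of Topkis [13]. Let $q=km$ and $\xi=\theta/\mu$. The joint law of $\xi,Z_1/\mu,Z_2/\mu,\dots$ does not depend on $w$, so we may use one probability space and one filtration for all $w$.

Stopping strategies are optimal for the $n$ equal batches. Hence $F^i=N+mV_i(\mu)$, where $V_i(\mu)$ is the maximum of $f_\mu(\zeta)=E[\zeta(\mu\xi-1)]$ over stopping times $\zeta$ of $(\mathcal F_{jm})_{j\ge0}$. The constraint is $0\le\zeta\le n$ for $i=0$, and $k\le\zeta\le n+k$ for $i=1$.

Let $\mu<\mu'$, let $\zeta_1$ attain $V_1(\mu)$, and let $\zeta_0$ attain $V_0(\mu')$. Then

$$\begin{aligned}V_1(\mu')+V_0(\mu)&\ge f_{\mu'}(\zeta_0\vee\zeta_1)+f_\mu(\zeta_0\wedge\zeta_1)\\&=V_0(\mu')+V_1(\mu)+(\mu'-\mu)E[(\zeta_1-\zeta_0)^+\xi].\end{aligned}$$

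So $F^1-F^0$ is nondecreasing in $w$. By (2.3), it changes sign exactly once.

(ii) *Lower bound.* The first action $a_0$ forces $\tau\equiv0\pmod m$, and $a_1$ forces $\tau\equiv q\not\equiv0\pmod m$. Let $s$ be in the range of Lemma 4. If $s=jm$, apply that lemma with $J=\{2,\dots,j+1\}$ and $\sigma=s+1$. At $w=w_s$ we obtain

$$R^0\le s+\varepsilon_N<s+1-\varepsilon_N\le R^1.$$

If $s=q+jm$, the choice $J=\{1,\dots,j+1\}$ gives $R^1<R^0$ in the same way. These two progressions interlace from $q$ onward, and $w_s$ increases with $s$. Hence $\nu_n\ge c\lambda_n^{1/2}$.

*Upper bound.* By (2.3), it suffices to count sign changes in $(0,\alpha-1]$. Let $\beta\in\{\alpha,\alpha+q\}$, and suppose that $j\ge1$ and $b_j\le\alpha-1$. Then $a_1$ is optimal in the state $(\alpha-1,\beta+jm)$ with $n-j$ batches left. The mean of $\theta$ in that state is at most $1-1/\alpha$, so pulling $a_1$ has risk at least $m/\alpha$. Comparison with always pulling $a_0$ gives

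$$n\psi(\alpha-1,\beta+jm)\ge1/\alpha.$$

By (2.5) and Stirling's formula, $j=O(\lambda_n)$. Thus the break points for both values of $\beta$ divide $(0,\alpha-1]$ into $O(\lambda_n)$ intervals, on which the polynomials have degree $O(\lambda_n)$.

Now $F^0=q+F_{n,m}(w,\alpha)$, and

$$F^1=q\mu+\frac{\Gamma(\alpha+q)}{\Gamma(\alpha)\Gamma(q)}\,w^\alpha\int_w^\infty F_{n,m}(v,\alpha+q)v^{-\alpha-q}(v-w)^{q-1}\,dv.$$

So the $q$th derivative of $w^{-\alpha}(F^1-q\mu)$ is a constant multiple of $w^{-\alpha-q}F_{n,m}(w,\alpha+q)$. Integrating $q$ times, we find that on each interval $w^{-\alpha}(F^1-F^0)$ is a linear combination of $w^{-\alpha}$, $w^{1-\alpha}$ and $O(\lambda_n)$ nonnegative integer powers. By Rolle's theorem, it vanishes identically there or has $O(\lambda_n)$ zeros. Summing over the intervals gives $\nu_n=O(\lambda_n^2)$. $\square$

The priors used in the preceding lower bounds have means tending to 0. The next construction works with prior means in any interval below 1.

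**THEOREM 3.** *Let $n\ge5$ and $0<\mu_-<\mu_+<1$. There are positive integers $m_1<\dots<m_n$ and $\alpha>1$ such that $F^1-F^0$ changes sign at least $2^{n-3}-2$ times as the prior mean runs through $(\mu_-,\mu_+)$.*

PROOF. For fixed $x\in(0,1)$,

$$(4.1)\quad\psi(x\beta,\beta)=e^{-\beta I(x)+o(\beta)}\qquad(\beta\to\infty).$$

The lower estimate follows from (2.5) and Stirling's formula. The upper estimate follows from (2.4), because $u^{\beta-2}e^{-x\beta u}$ increases on $(0,1]$ for large $\beta$.

*Construction.* Put $k=n-3$ and fix $x_0\in(\mu_-,\mu_+)$. Choose $\mu_+<v<v'<1$ with $I(x_0/v)>\frac34I(x_0)$. For a positive integer $D$, put $\Lambda=DI(x_0)$ and define $x_s\in(x_0,1)$ by

$$(4.2)\quad(D+s-\tfrac12)I(x_s)=\Lambda,\qquad1\le s<2^k.$$

The $x_s$ increase with $s$ and tend to $x_0$ as $D\to\infty$. Fix $D$ so large that $x_s<\mu_+$ and $DI(x_s/v)>\frac34\Lambda$ for all these $s$. Then fix an integer $h\ge2^k$ with $h\min\{I(v'),I(v'/v)\}>\Lambda$.

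For an integer $M\to\infty$, let $\alpha=DM$ and define the schedule by

$$m_i=2^{i-1}M\ \ (i\le k),\qquad m_{k+1}=hM,\qquad S_{k+2}=\lceil e^{\Lambda M/2}\rceil,\qquad N=S_{k+2}^2.$$

The sizes are increasing for large $M$. Fix $s$ and take $w=x_s\alpha$, so that $\theta\to x_s$ in mean square. Let $J\subset\{1,\dots,k\}$ be given by the binary expansion $s=\sum_{i\in J}2^{i-1}$.

*Risk when $J$ is followed.* By (4.2), we can choose $x''\in(x_s,1)$ with $DI(x_s)+sI(x'')>\Lambda$. Apply Lemma 3 with $\sigma=sM$, $b=hM$, $y=x''\sigma$ and $z=v'b$.

The first term of (2.7) is $sM(1-x_s)+o(M)$. The second is $o(M)$, since $X_\sigma/\sigma\to x_s$ in probability. The third tends to 0 by (2.6), (4.1) and the choices of $x''$ and $h$. Finally, $1+\theta\le2+(\theta-1)^+$ gives

$$\begin{aligned}E[(1+\theta)P_\theta(X_b>z)]&\le2P_v(X_b>z)+2P(\theta>v)+\psi(w,\alpha)\\&\le2e^{-hMI(v'/v)}+2e^{-DMI(x_s/v)}+e^{-DMI(x_s)+o(M)}.\end{aligned}$$

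Each term is $o(N^{-3/4})$, the last because $I(x_s)>I(x_s/v)$. Hence some strategy following $J$ has risk at most $sM(1-x_s)+o(M)$.

*Risk under the other first action.* If the first action disagrees with $J$, then $\tau\ne sM$ by parity. All values of $\tau$ below $(s+1)M$ therefore lie in $U=\{0,M,\dots,(s-1)M\}$.

By (4.2), we can choose $x'\in(0,x_s)$ with $(D+s-1)I(x')<\Lambda$. With probability tending to 1, we have $w+X_t\ge x'(\alpha+t)$ for all $t\in U$. On that event, (4.1) shows that $(N-t)\psi(w+X_t,\alpha+t)$ is exponentially large in $M$ for all $t\in U$. By Lemma 1, the risk is at least $(s+1)M(1-x_s)-o(M)$.

There are finitely many $s$, so one large $M$ serves for all of them. At $w=x_s\alpha$, the prior mean lies in $(\mu_-,\mu_+)$, and the unique optimal first action is $a_1$ for odd $s$ and $a_0$ for even $s$. This gives $2^k-2$ sign changes. $\square$

REMARK. Take $s=2^{k-1}$ in this construction. A stopping strategy has no value of $\tau$ in $[sM,(2s-1)M)$, so Lemma 1 gives $R^*/R\ge2-2^{1-k}-o(1)$. Thus the factor 2 for nondecreasing sizes is also approached with prior means in any prescribed subinterval of $(0,1)$.

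## 5. Applications to gamma and Bernoulli bandit problems with one arm known

In the *gamma problem*, stage $j$ yields one gamma observation with shape $m_j$. Its rate is $1$ under $a_0$ and $u$ under $a_1$, and $u$ has the same prior as before. Hamada [8] solved this problem for a common integer shape and proposed an approximation for a common noninteger shape. Here the shapes are arbitrary positive rationals.

In the *Bernoulli problem*, stage $j$ yields the number of successes in $m_j$ trials. The success probability is known under $a_0$ and has a beta prior under $a_1$.

In both problems, the input consists of the schedule and the parameters, given as rationals in binary.

**THEOREM 4.** *For each of these two problems, deciding whether $a_1$ is optimal at the first stage is NP-hard, even for instances with a unique optimal first action.*

PROOF. It is NP-complete to decide whether some subset of given positive integers $c_1,\dots,c_r$ has a given sum $c\ge1$ (Karp [9]). For such an instance, put $T=4c+1$, $k=r+2$ and

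$$(d_1,\dots,d_k)=(1,4c_1,\dots,4c_r,T+1),\qquad D=d_1+\dots+d_k,$$

$$\varepsilon=\frac1{4D(T+2)},\qquad K=\frac{(T+1)^2}{\varepsilon},\qquad\eta=\frac1{\{8DK(T+2)\}^2}.$$

All these numbers have polynomial length. We use the following instances.

- In the gamma problem, the shapes are $\eta d_1,\dots,\eta d_k,\eta K$, and $(w,\alpha)=(\eta\varepsilon,1+\eta)$.
- In the Bernoulli problem, the sizes are $d_1,\dots,d_k,K$. The known probability is $\eta$, and the unknown probability $p$ has the beta prior with parameters $(\eta\varepsilon,1-\eta\varepsilon)$. Here put $\theta=p/\eta$.

In both cases $E\theta=\varepsilon$. For any strategy, let $\sigma$ be the sum of the $d_i$ over the stages $i\le k$ at which $a_1$ is pulled, and let $X$ be the reward from those stages. In both cases the posterior mean of $\theta$ before the last stage is

$$\hat\theta=\frac{\varepsilon+X/\eta}{1+\sigma}.$$

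Suppose that the last action is optimal. The expected gain over always pulling $a_0$ is then $\eta G$, where

$$(5.1)\quad\begin{aligned}G&=E[\sigma(\theta-1)]+KE(\hat\theta-1)^+\\&=E(\sigma\theta)-E\sigma+K\varepsilon-KE\min\{\hat\theta,1\}.\end{aligned}$$

Let $X^*\ge X$ be the total that $a_1$ would yield if pulled at all the first $k$ stages. Then

$$(5.2)\quad0\le\min\{\hat\theta,1\}-\frac{\varepsilon}{1+\sigma}\le\min\{X^*/\eta,1\}.$$

The right side has expectation at most $2D\sqrt\eta$. In the Bernoulli case, it is at most $P(X^*\ge1)\le D\eta\varepsilon$. In the gamma case, it is at most

$$E(X^*/\eta)^{1/2}=\eta^{-1/2}E(\theta^{1/2})\frac{\Gamma(\eta D+\frac12)}{\Gamma(\eta D)}\le D\sqrt{\pi\eta},$$

because $E\theta^{1/2}\le1$ and $\Gamma(x+\frac12)/\Gamma(x+1)\le\sqrt\pi$ for $x\ge0$.

Also $0\le E(\sigma\theta)\le D\varepsilon$. These two error terms enter (5.1) with opposite signs, and $D\varepsilon=2KD\sqrt\eta=1/\{4(T+2)\}$. Moreover,

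$$-s+K\varepsilon-\frac{K\varepsilon}{1+s}=T^2-g(s),\qquad\text{where }g(s)=\frac{(s-T)^2}{1+s}.$$

Therefore every such strategy, adaptive or not, satisfies

$$(5.3)\quad|G-T^2+Eg(\sigma)|\le\frac1{4(T+2)}.$$

Let $g_1$ be the minimum of $g$ over subset sums of $d_1,\dots,d_k$ that use $d_1$, and let $g_0$ be the minimum over those that omit it. A strategy starting with $a_i$ has $Eg(\sigma)\ge g_i$, with equality for a fixed choice of stages. By (5.3), the best $G$ with first action $a_i$ is within $1/\{4(T+2)\}$ of $T^2-g_i$.

The function $g$ decreases on $[0,T]$ and increases afterwards. Sums omitting $d_1$ are even and $T$ is odd, so $g_0=g(T+1)=1/(T+2)$. Sums using $d_1$ are odd, and one of them equals $T$ exactly when the subset sum instance is solvable. In that case $g_1=0$. Otherwise

$$g_1\ge\min\{g(T-2),g(T+2)\}=\frac4{T+3}\ge\frac2{T+2}.$$

In both cases $|g_1-g_0|\ge1/(T+2)$, which exceeds twice the error in (5.3). Hence $a_1$ is uniquely optimal if the instance is solvable, and $a_0$ is uniquely optimal if it is not. $\square$

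REMARKS: (i) Theorem 4 concerns exact optimality with binary input, and it does not exclude efficient approximation. Its gamma instances have noninteger shapes. We have not proved NP-hardness for exponential observations in integer batches.

(ii) The bound of Theorem 3 is exponential in the number of stages, and the last two batches of that construction are very large. For the bounded sizes of Theorem 2(ii), the exact order of $\nu_n$ between $\lambda_n^{1/2}$ and $\lambda_n^2$ is not determined here.
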